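\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\algrule}{\par\vspace{0.4em}\hrule height 1pt\vspace{0.4em}}

\title{\Large\bfseries Calibrators without knockoffs: the sharp price of finite-sample FDR control at low levels in Gaussian linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
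\maketitle

\begin{abstract}
\noindent Knockoff-assisted methods with $e$-value weights are recommended when signals are few and the target false discovery rate (FDR) $\alpha$ is low. We ask how much power is attainable at low levels in the Gaussian linear model with a fixed full-rank design, $m$ variables, $n>m$ observations and unknown variance. Treating a $p$-to-$e$ calibrator as the Jacobian of a transformation of the response, we convert any variable selector into a procedure with finite-sample FDR control, without splitting the data or adding noise. Suppose the selector has FDR at most $\alpha^b$ at the true parameter, and consider its true discoveries with unadjusted $p$-values at most $\alpha^a$. Let $\alpha\to0$ with $n-m\gg\log(1/\alpha)$. The conversion loses a vanishing amount of this power, uniformly over dimensions, designs and coefficients, if
\[
a>1\qquad\text{and}\qquad b>2a-2\sqrt{a(a-1)}.
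\]
If either inequality is strictly reversed, there are examples in which every FDR-controlling procedure asymptotically loses all the power. We also find the exact first-order discovery boundary for well-conditioned designs with $m^{o(1)}$ randomly placed signals of equal magnitude, $\alpha=m^{-u}$ and $n-m\gg\log m$. There the variance inflation factor need only multiply $\log(1/\alpha)$, whereas for the knockoff-assisted $e$-value weighted Benjamini--Hochberg method it multiplies all of $\log(m/\alpha)$.
\end{abstract}

\paragraph{Keywords:} False discovery rate; $E$-value; Calibrator; Variable selection; Optimal power.

\paragraph{MSC (2020):} 62J15; 62J05; 62C20.

\section{Introduction}

We work with the Gaussian linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),
\end{equation}
in which $X$ is a fixed $n\times m$ matrix of rank $m<n$ and $\theta=(\beta,\sigma)$ is unknown. Write $\Sigma=X^\top X$ and $\nu=n-m$. Selecting variables amounts to testing $H_j:\beta_j=0$ for $j=1,\dots,m$. Let $T_j$ be the usual $t$-statistic and $P_j$ its two-sided $p$-value. Let $\cN=\{j:\beta_j=0\}$, and let $k=m-|\cN|$ be the number of signals.

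A \emph{selector} is any measurable, possibly randomized, rule $\cA=\cA(Y)\subseteq\{1,\dots,m\}$. Its false discovery proportion, false discovery rate and power (for $k\ge1$) are
\[
\FDP(\cA)=\frac{|\cA\cap\cN|}{|\cA|\vee1},\qquad \FDR_\theta(\cA)=E_\theta\,\FDP(\cA),\qquad \Pow_\theta(\cA)=\frac{E_\theta|\cA\setminus\cN|}{k}.
\]
We call a selector \emph{valid at level $\alpha$} if its FDR is at most $\alpha$ for every $\theta$.

The Benjamini--Hochberg (BH) method \cite{BH} need not be valid for correlated Gaussian tests \cite{Dobriban,Lei}. The knockoff filter of Barber and Cand\`es \cite{BC} is valid and can exploit sparsity, but it makes either no discoveries or at least $1/\alpha$ of them. Sarkar and Tang \cite{ST} avoided this restriction by using knockoffs to form two independent estimates of $\beta$, one for screening and one for testing. Biswas and Ramdas \cite{BR} recognized the screening step as an all-or-nothing $p$-to-$e$ calibrator and replaced it by a smooth bounded one. Their simulations favor the resulting methods when $\alpha$ is low and the signals are few and weak. They leave open a formal comparison of power and the optimal choice of weights and calibrator.

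Behind these questions lies a more basic one: how much power does validity cost at a low level? A Lasso-type or Bayes selector may be very accurate at the true sparse $\beta$ and still fail badly at other parameters. A valid procedure has to guard against all of those parameters, and one might expect the cost to grow with $m$ or with the collinearity of $X$. We show that, for discoveries that pass an unadjusted $t$-test, the cost can be bounded independently of both, and we find its exact worst-case exponent.

Our starting point is a second reading of the calibrator. A calibrator $g$ with integral one is the derivative of an increasing map $G$ of $[0,1]$ onto itself. We modify the response so that $P_j$ becomes $G(P_j)$ while the sufficient statistic under $H_j$ stays fixed. Then $g(P_j)$ is the Jacobian of the modification. It can therefore be multiplied by any normalized weight computed from the modified response, and no second estimate of $\beta$ is needed.

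\medskip
\noindent\textbf{Contributions of the paper.}
\begin{itemize}
\item We turn any selector into a valid procedure, for every design with $n>m$ (Theorem~\ref{thm:valid}). We bound the expected fraction of signals lost among those with large $t$-statistics. The bound holds in finite samples and depends on $m$, $X$ and $\beta$ only through the FDR of the selector at the true parameter (Theorem~\ref{thm:power}).
\item We prove a zero--one law for the worst-case cost of validity as $\alpha\to0$ with $\nu\gg\log(1/\alpha)$. Our procedure attains its threshold (Theorem~\ref{thm:law}). In the same limit, this brackets the optimal power for every design and every prior with few signals (Corollary~\ref{cor:bayes}).
\item For well-conditioned designs, few randomly placed signals of equal magnitude and polynomially small $\alpha$, we find the exact first-order discovery boundary and attain it with explicit weights. The methods of \cite{BR,ST} miss this boundary when the variance inflation factors stay away from one (Theorem~\ref{thm:boundary}).
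\end{itemize}

Section~2 reviews related methods and Section~3 introduces ours. Section~4 gives the zero--one law, Section~5 gives the discovery boundary, and Section~6 discusses limitations. All proofs are in Appendix~A.

\section{Review of related methods}

\subsection{General procedures}

A calibrator is a decreasing function $g:[0,1]\to[0,\infty]$ with $\int_0^1g\le1$ \cite{VW}. Every calibrator satisfies $g(p)\le1/p$. The all-or-nothing calibrator with threshold $\tau\in(0,1)$ is
\[
g_\tau(p)=\tau^{-1}\I(p<\tau).
\]

Nonnegative statistics $S_1,\dots,S_m$ are \emph{compound $e$-values} if $\sum_{j\in\cN}E_\theta S_j\le m$ for every $\theta$ \cite{IWRc}. The $e$-BH method of Wang and Ramdas \cite{WR} returns the largest set $\cR$ such that $S_j\ge m/(\alpha|\cR|)$ for all $j\in\cR$. It is valid for compound $e$-values under any dependence, because
\begin{equation}\label{eq:ebh}
\FDP(\cR)\le\frac{\alpha}{m}\sum_{j\in\cN}S_j .
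\end{equation}
The use of $e$-values as unnormalized weights in the BH method is due to Ignatiadis, Wang and Ramdas \cite{IWR}.

\subsection{Knockoff-assisted procedures}

Suppose $n\ge2m$, and let $D$ be a diagonal matrix with $D$ and $2\Sigma-D$ positive definite. A knockoff matrix yields independent linear estimators
\[
\hat\beta^{(1)}\sim N_m\bigl(\beta,2\sigma^2(2\Sigma-D)^{-1}\bigr),\qquad \hat\beta^{(2)}\sim N_m\bigl(\beta,2\sigma^2D^{-1}\bigr),
\]
and hence two sets of two-sided $t$-test $p$-values, $P^{(1)}$ and $P^{(2)}$ \cite{ST}. We refer to the three methods of \cite{BR} as BR-1, BR-2 and BR-3. Each is a step-up method whose rejection set satisfies
\begin{equation}\label{eq:BR}
j\in\cR\quad\Longrightarrow\quad \frac{P_j^{(2)}}{g(P_j^{(1)})}\le\frac{\alpha|\cR|}{m\hat\pi}.
\end{equation}
Here $\hat\pi=1$ for BR-1. For BR-2 and BR-3, respectively, and a fixed $\lambda\in(0,1)$,
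\[
\hat\pi=\frac{1+\sum_i\I(P_i^{(2)}>\lambda)}{m(1-\lambda)},\qquad
\hat\pi=\frac{\max_i g(P_i^{(1)})+\sum_i g(P_i^{(1)})\I(P_i^{(2)}>\lambda)}{m(1-\lambda)}.
\]
The calibrator recommended in \cite{BR} is $g(p)=C(1-p^{1/(C-1)})$ with $C=1/\alpha$. The Bonferroni--BH method of \cite{ST} is BR-1 with $g=g_{\sqrt\alpha}$.

\subsection{Conditional procedures and power theory}

Fithian and Lei \cite{FL} obtain validity by conditioning on the sufficient statistic under each $H_j$. Luo, Fithian and Lei \cite{LFL} combine this conditioning with data-dependent error budgets to improve the knockoff filter, especially when there are few discoveries.

The closest construction to ours is that of Sengupta and Janson \cite{SJ}. They evaluate a normalized weight for variable $j$ on a response resampled under $H_j$, and they show that such weights are informative under sparsity. Our validity proof follows their accounting, with a deterministic change of variable in place of resampling. The change moves the response only part of the way to the null, and our power bound rests on this. For the calibrator $g_\tau$, the change of variable is the familiar rescaling $P_j/\tau$ of a screened $p$-value \cite{FST,ZSS}. Confirming the output of a selector on held-out data is the screen-and-clean approach \cite{WaRo}.

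Ahn, Lin and Mei \cite{ALM} asked whether finite-sample validity is compatible with Bayes-optimal power. They gave a conjectural answer for isotropic random designs at a fixed level. Other work finds the power of particular procedures under rare and weak signals \cite{KLM}, optimality within the class of knockoff filters \cite{SF}, and optimal trade-offs at vanishing levels for independent tests \cite{RRJW}. We know of no earlier sharp low-level comparison with arbitrary selectors that is uniform over designs.

\section{Proposed methods}

Let $X_j$ be the $j$-th column of $X$, and put
\[
v_j=(\Sigma^{-1})_{jj},\qquad x_j=\frac{X\Sigma^{-1}e_j}{\sqrt{v_j}},\qquad \mu_j=\frac{\beta_j}{\sqrt{v_j}},
\]
where $e_j$ is the $j$-th standard basis vector. The unit vector $x_j$ lies in the column space of $X$ and is orthogonal to every $X_i$ with $i\ne j$. Each $y\in\mathbb{R}^n$ has the orthogonal decomposition
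\[
y=y_{-j}+U_jx_j+\hat\varepsilon,
\]
where $y_{-j}$ is the projection on the span of the other columns, $U_j=x_j^\top y$, and $\hat\varepsilon$ is the least squares residual. Thus $\hat\sigma^2=\|\hat\varepsilon\|^2/\nu$ and $T_j=U_j/\hat\sigma$. Under (\ref{eq:model}), $U_j\sim N(\mu_j,\sigma^2)$.

Outside a Lebesgue null set, which we ignore throughout, $y$ is in one-to-one correspondence with the pair $(P_j,C_j)$, where
\[
C_j=\bigl(y_{-j},\ U_j^2+\|\hat\varepsilon\|^2,\ \operatorname{sign}U_j,\ \hat\varepsilon/\|\hat\varepsilon\|\bigr).
\]
Let $g$ be a calibrator with integral one, and let $G(p)=\int_0^pg$. The \emph{diluted response} $\Psi_jy$ is the point with coordinates $(G(P_j),C_j)$. Since $G(p)\ge p$, dilution shortens the component along $x_j$ and lengthens the residual.

A \emph{weight rule} is a measurable map $W:\mathbb{R}^n\to[0,\infty)^m$ with $\sum_jW_j(y)\le m$ for every $y$. It may use its whole argument in any way.

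\algrule
\noindent\textbf{Algorithm 1: Selection with diluted weights}
\algrule
\begin{enumerate}
\item \textbf{Input:} A level $\alpha\in(0,1)$, a calibrator $g$ with integral one, and a weight rule $W$.
\item For $j=1,\dots,m$, compute
\[
S_j=g(P_j)\,W_j(\Psi_jY),
\]
with $S_j=0$ whenever $g(P_j)=0$.
\item \textbf{Output:} The rejection set of $e$-BH applied to $S_1,\dots,S_m$ at level $\alpha$.
\end{enumerate}
\algrule

BR-1 uses an $e$-value as the weight, and BR-3 uses a normalized weight. Algorithm~1 multiplies one of each, and both come from the full data.

We next build a weight rule from a given selector $\cA$. Take $g=g_\tau$. Then $\Psi_j$ divides $P_j$ by $\tau$ on $\{P_j<\tau\}$, and its inverse $\Psi_j^{-1}$ multiplies $P_j$ by $\tau$. For $K>0$ define
\begin{equation}\label{eq:weights}
h_j(y)=\frac{\I\{j\in\cA(\Psi_j^{-1}y)\}}{|\cA(\Psi_j^{-1}y)|\vee1},\qquad
W_j(y)=\frac{m\,h_j(y)}{K}\;\I\Bigl\{\sum_{i:\,h_i(y)\le h_j(y)}h_i(y)\le K\Bigr\}.
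\end{equation}
The number $h_j(y)$ is the share of the discoveries that variable $j$ would hold if its evidence were strengthened. The rule grants these shares from the smallest upward, for as long as their total is at most $K$. Hence $\sum_jW_j\le m$. Granting small shares first removes any need to know the number of signals.

\algrule
\noindent\textbf{Algorithm 2: Certification of a selector}
\algrule
\begin{enumerate}
\item \textbf{Input:} A level $\alpha\in(0,1)$, a selector $\cA$, and a tolerance $\delta\in(0,1)$. If $\cA$ is randomized, use the same random seed in every call.
\item Set $K=1+1/\delta$ and $\tau=\alpha\delta/K$.
\item With $W$ as in (\ref{eq:weights}), form
\[
\cG=\{j\in\cA(Y):\ P_j<\tau\ \text{ and }\ W_j(\Psi_jY)>0\}.
\]
\item \textbf{Output:} $\cR=\cG$ if $|\cG|\ge\delta|\cA(Y)|$, and $\cR=\emptyset$ otherwise.
\end{enumerate}
\algrule

Algorithm~2 calls the selector at most $1+m|\cA(Y)|$ times.

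\begin{theorem}\label{thm:valid}
Under model (\ref{eq:model}), Algorithms~1 and~2 are valid at level $\alpha$ for every full-rank design with $n>m$.
\end{theorem}

\begin{theorem}\label{thm:power}
Let $\cR$ be the output of Algorithm~2. Put $\Delta=\nu(\tau^{-2/\nu}-1)$ and $c=\sqrt{2\log(1/\delta)}$, and for $t\ge\sqrt\Delta$ let
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\exp\Bigl\{\bigl(1+c/\sqrt\nu\bigr)^2\,(t+c)\,\bigl(t-\sqrt{t^2-\Delta}\bigr)\Bigr\}.
\end{equation}
Then, for every $\theta$ with $k\ge1$,
\begin{equation}\label{eq:main}
\frac1k\,E_\theta\bigl|\{j\in\cA\setminus\cR:\ \beta_j\ne0,\ |T_j|\ge t\}\bigr|\ \le\ 3\delta+\{1+\Gamma(t)\}\,\FDR_\theta(\cA).
\end{equation}
\end{theorem}

\begin{proof}[Proofs of Theorems~\ref{thm:valid} and~\ref{thm:power}]
See Appendix~A.
\end{proof}

\textbf{Remark 1.} Only the FDR of $\cA$ at the true $\theta$ enters (\ref{eq:main}). The selector need not be continuous, monotone or stable, and it may behave arbitrarily badly at other parameters. The bound is linear in $\FDR_\theta(\cA)$, so it can be averaged over any prior.

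\textbf{Remark 2.} The number $\Delta$ decreases to $2\log(1/\tau)$ as $\nu$ grows. For fixed $\alpha$ and $\delta$, therefore, $\Delta$ and $\Gamma(\sqrt\Delta)$ are bounded over all $n>m$. Any selector whose FDR tends to zero along a sequence of problems can thus be made valid at a fixed level. It loses at most $3\delta+o(1)$ of the power it draws from variables with $|T_j|\ge\sqrt\Delta$, a cutoff that contains no correction for multiplicity.

\section{The price of validity}

\textbf{Worst-case loss:} For $q\in(0,1)$, let $\cA^{[q]}=\{j\in\cA:P_j\le q\}$ be the discoveries of $\cA$ that pass an unadjusted $t$-test at level $q$. For $a,b>0$ define
\begin{equation}\label{eq:Lambda}
\Lambda_{\alpha,k,\nu}(a,b)=\sup_{X,\,\cA}\ \inf_{\cR}\ \sup_{\theta}\ \bigl\{\Pow_\theta(\cA^{[\alpha^a]})-\Pow_\theta(\cR)\bigr\}_+ .
\end{equation}
The first supremum is over all $m\ge k$, all full-rank designs with $n=m+\nu$, and all selectors. The infimum is over all procedures that are valid at level $\alpha$; these may depend on $X$ and $\cA$. The last supremum is over parameters with $k$ signals and $\FDR_\theta(\cA)\le\alpha^b$, and it is zero if there are none. For $a\ge1$ put
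\[
b^*(a)=2a-2\sqrt{a(a-1)}=\frac{2}{1+\sqrt{1-1/a}}.
\]

\begin{theorem}\label{thm:law}
Fix $a,b>0$. Let $\alpha\to0$ with $\nu/\log(1/\alpha)\to\infty$, and let $k\ge1$ depend on $\alpha$ in any way. Then
\[
\Lambda_{\alpha,k,\nu}(a,b)\longrightarrow
\begin{cases}
0,&\text{if }a>1\text{ and }b>b^*(a),\\
1,&\text{if }a<1,\ \text{ or if }a\ge1\text{ and }b<b^*(a).
\end{cases}
\]
The first limit is attained by Algorithm~2 with $\delta=1/\log(1/\alpha)$, which uses none of $a$, $b$ and $k$.
\end{theorem}

\textbf{Reading the threshold:} The function $b^*$ decreases from $b^*(1)=2$ to the limit $1$, and $b^*(4/3)=4/3$. To keep discoveries that are only just significant at level $\alpha$, the selector needs an FDR of about $\alpha^2$. To keep highly significant ones, it needs an FDR of about $\alpha$.

For $k=1$, the lower bound uses an orthonormal design. So no amount of collinearity and no number of signals makes the exponent worse than it is for one signal among orthogonal variables. The theorem also shows that, with the weights (\ref{eq:weights}), the bounded all-or-nothing calibrator is optimal for criterion (\ref{eq:Lambda}) at the level of exponents, among all valid procedures.

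\textbf{Origin of the exponent:} Write $L=\log(1/\alpha)$. Dilution moves a statistic from about $t=\sqrt{2aL}$ to $t-r$, where $t^2-(t-r)^2\approx2L$. A signal of size $t$ then has its likelihood ratio against the null reduced by the factor $e^{tr}\approx\alpha^{-b^*(a)}$. This is the factor $\Gamma$ that multiplies the FDR of the selector in (\ref{eq:main}).

\textbf{A given design and prior:} Let $\Pi$ be any prior on parameters with $k\ge1$. Let $F_\Pi(\alpha)$ be the supremum of $\int\Pow_\theta(\cR)\,d\Pi$ over procedures valid at level $\alpha$. This optimization has one constraint for every $\theta$. We compare it with a Bayesian problem that has a single constraint:
\[
B_\Pi(q)=\sup\Bigl\{\int\Pow_\theta(\cA^{[q]})\,d\Pi\ :\ \int\FDR_\theta(\cA)\,d\Pi\le q\Bigr\}.
\]

\begin{corollary}\label{cor:bayes}
Fix $\eta\in(0,1/2)$, and let $\alpha\to0$ with $\nu/\log(1/\alpha)\to\infty$. Uniformly over $m$, $X$ and $\Pi$:
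\begin{itemize}
\item[(i)] $F_\Pi(\alpha)\ge B_\Pi(\alpha^{4/3+\eta})-o(1)$. This fails if $4/3+\eta$ is replaced by any positive exponent below $4/3$.
\item[(ii)] If $k\le\alpha^{-\eta}$ with $\Pi$-probability one, then $F_\Pi(\alpha)\le B_\Pi(\alpha^{1-2\eta})+o(1)$.
\end{itemize}
\end{corollary}

Thus, with few signals and up to a power of the level, only two things limit a valid procedure. A Bayesian who knows the prior must be able to find the variable, and the variable must pass an unadjusted $t$-test.

\section{The discovery boundary for few signals}

We now take an asymptotic version of the simulation model of \cite{BR}, in the regime of few signals and low FDR. Let $m\to\infty$, with constants $M\ge1$, $u>0$ and $s>0$, and assume the following.
\begin{itemize}
\item[(C1)] The columns of $X$ have unit norm, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\nu/\log m\to\infty$.
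\item[(C2)] The level is $\alpha=m^{-u}$, and $1\le k=m^{o(1)}$.
\item[(C3)] The signal locations $J_1,\dots,J_k$ are sampled uniformly without replacement. The coefficients are $\beta_{J_l}=\pm\gamma\sigma$, with any prescribed signs and $\gamma^2=2s\log m$.
\end{itemize}
Power in this section is averaged over the locations, while validity is still required at every $\theta$. Under (C1), $v_j\in[1,M]$ is the variance inflation factor of variable $j$. Define
\[
s_j=\max\{1+u,\ uv_j\},\qquad \Xi_m(x)=m^{-1}|\{j:s_j\le x\}|.
\]

We use Algorithm~1 with the weight rule
\begin{equation}\label{eq:sparse}
W_i(y)=\frac{m\,\I\{i\in\cB(y)\}}{|\cB(y)|\vee1},\qquad
\cB(y)=\bigl\{i:(x_i^\top y)^2+(w_i^\top y)^2\ge2\hat\sigma(y)^2\log m\bigr\},
\end{equation}
where
\[
w_i=\frac{X_i-x_i/\sqrt{v_i}}{\sqrt{1-1/v_i+1/\log m}}.
\]
The vector $w_i$ is a rescaled projection of $X_i$ on the other columns. The $t$-statistic ignores this direction, but under sparsity it carries information about $\beta_i$, as exploited in \cite{SJ}.

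\begin{theorem}\label{thm:boundary}
Assume (C1)--(C3) and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] Every procedure valid at level $\alpha$ has power at most $\Xi_m(s+\eta)+o(1)$.
\item[(ii)] Algorithm~1 with the weights (\ref{eq:sparse}) and the calibrator $g_\tau$, $\tau=\alpha m^{-\eta/(2M)}$, has power at least $\Xi_m(s-\eta)-o(1)$.
\item[(iii)] Let $n\ge2m$. Consider BR-1 or BR-2 with any calibrator, or BR-3 with the recommended calibrator, run with any $D$ as in Section~2.2 and any consistent estimate of $\sigma$. Its power is at most
\[
m^{-1}|\{j:(1+u)v_j\le s+\eta\}|+o(1).
\]
\end{itemize}
\end{theorem}

To first order, the signal strength needed to discover variable $j$ is therefore
\[
\gamma^2=2\max\{\log(m/\alpha),\ v_j\log(1/\alpha)\},
\]
and the procedure in (ii) approaches it without knowing $k$, $\gamma$ or $\sigma$. The methods in (iii), which include Bonferroni--BH, need at least $\gamma^2=2v_j\log(m/\alpha)$. This is larger by the factor $\min\{v_j,1+1/u\}$, and no choice of calibrator in BR-1 or BR-2 closes the gap. The knockoff filter has vanishing power here, since any nonempty output has at least $1/\alpha\gg k$ elements.

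For orientation, the autoregressive Gaussian designs of \cite{BR} have $v_j\approx(1+\rho^2)/\{(1-\rho^2)(1-m/n)\}$. With $m/n=0.1$, this is about $1.9$ at $\rho=0.5$ and about $10.6$ at $\rho=0.9$.

\section{Remarks}

Theorem~\ref{thm:law} concerns the worst case and determines exponents only. It says nothing on the critical curve itself, and a particular design and prior may cost less. With many signals, adaptive procedures can also discover variables that fail an unadjusted test. Our power guarantees do not cover those discoveries.

The constants in Algorithm~2 were chosen to give a short uniform proof, and they are conservative at conventional levels. We have not run simulations and make no claim about relative power at, say, $\alpha=0.05$ and $m=50$. Algorithm~1 is valid for all weight rules and all calibrators with integral one, which leaves room for tuning in that range.

The validity argument needs only a $p$-value that is uniform under the null and independent of the remaining coordinates of the data. The power bound also uses the form of the Gaussian likelihood ratio. It would be of interest to find the corresponding threshold for generalized linear models, and for $\nu$ of the same order as $\log(1/\alpha)$.

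\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

We begin with four lemmas. Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_q=\Phi^{-1}(1-q)$. We use the facts that $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$ and that $z_q^2\sim2\log(1/q)$ as $q\to0$.

\begin{lemma}\label{lem:jac}
Given $C_j$, the density of $P_j$ at $p\in(0,1)$ is proportional to $\exp\{\mu_jU_j(p,C_j)/\sigma^2\}$, where $U_j(p,C_j)$ is the value of $U_j$ at the point with coordinates $(p,C_j)$. In particular, if $\beta_j=0$, then for every measurable $\phi\ge0$,
\begin{equation}\label{eq:jac}
E_\theta\{g(P_j)\,\phi(\Psi_jY)\}=E_\theta\,\phi(Y).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\beta_j=0$. Then $Y_{-j}$, $|U_j|$, $\operatorname{sign}U_j$, $\|\hat\varepsilon\|$ and $\hat\varepsilon/\|\hat\varepsilon\|$ are independent. The ratio of the independent $\chi^2$ variables $U_j^2/\sigma^2$ and $\|\hat\varepsilon\|^2/\sigma^2$ is independent of their sum. Hence $P_j$ is uniform and independent of $C_j$. Equation (\ref{eq:jac}) follows by conditioning on $C_j$ and substituting $p'=G(p)$.

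For general $\beta$, the vector $X\beta-\mu_jx_j$ lies in the span of the other columns, so it is a mean vector under $H_j$. The density of $Y$ relative to the law with that mean is $\exp\{\mu_jU_j/\sigma^2-\mu_j^2/(2\sigma^2)\}$. This gives the first claim.
\end{proof}

\begin{lemma}\label{lem:size}
For $T_j\ne0$,
\begin{equation}\label{eq:tail}
2\bar\Phi(|T_j|)\le P_j<(1+T_j^2/\nu)^{-\nu/2}.
\end{equation}
Let $g=g_\tau$ and $\Delta=\nu(\tau^{-2/\nu}-1)$. Then $T_j^2\ge\Delta$ implies $P_j<\tau$. On $\{P_j<\tau\}$, the values $U_j'$ and $\hat\sigma'$ of $U_j$ and $\hat\sigma$ at $\Psi_jY$ satisfy
\begin{equation}\label{eq:size}
0\le U_j^2-U_j'^2\le\hat\sigma^2\Delta,\qquad \hat\sigma^2\le\hat\sigma'^2\le\tau^{-2/\nu}\hat\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge0$, the map $w\mapsto\bar\Phi(t\sqrt w)$ is convex. Jensen's inequality with $w=\chi^2_\nu/\nu$ gives the lower bound in (\ref{eq:tail}).

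Put $\omega=\|\hat\varepsilon\|^2/(U_j^2+\|\hat\varepsilon\|^2)=(1+T_j^2/\nu)^{-1}$. Then $P_j=F(\omega)$, where $F$ is the $\mathrm{Beta}(\nu/2,1/2)$ distribution function. The ratio
\[
\frac{F(\omega)}{\omega^{\nu/2}}=\text{const}\cdot\int_0^1w^{\nu/2-1}(1-\omega w)^{-1/2}\,dw
\]
is strictly increasing and equals one at $\omega=1$. This proves the upper bound in (\ref{eq:tail}), which is at most $\tau$ when $T_j^2\ge\Delta$.

Let $\omega'\ge\omega$ be the value of $\omega$ at $\Psi_jY$. The same monotonicity gives $1/\tau=F(\omega')/F(\omega)\ge(\omega'/\omega)^{\nu/2}$. Dilution preserves $U_j^2+\|\hat\varepsilon\|^2$, so
\[
\frac{\omega'}{\omega}=\frac{\hat\sigma'^2}{\hat\sigma^2}=1+\frac{U_j^2-U_j'^2}{\nu\hat\sigma^2}.
\]
These two facts give (\ref{eq:size}).
\end{proof}

The next lemma is the key step. It says that an event which is rare for $Y$ remains rare for the diluted response, at a cost that does not depend on the size of the signal.

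\begin{lemma}\label{lem:change}
Let $g=g_\tau$, $c\ge0$ and $t\ge\sqrt\Delta$, and define $\Gamma(t)$ by (\ref{eq:Gamma}). For every $\theta$, every $j$ and every measurable $B\subseteq\mathbb{R}^n$,
\[
\Pr\nolimits_\theta(|T_j|\ge t,\ \Psi_jY\in B)\le2e^{-c^2/2}+\tau\,\Gamma(t)\Pr\nolimits_\theta(Y\in B).
\]
\end{lemma}

\begin{proof}
Dilution commutes with rescaling of $Y$, so we may take $\sigma=1$. Let
\[
\mathcal{E}=\{|T_j|\ge t,\ \ |U_j|\ge|\mu_j|-c,\ \ \hat\sigma\le1+c/\sqrt\nu\}.
\]
Each of the last two conditions fails with probability at most $e^{-c^2/2}$. For the last one this is Gaussian concentration of the norm $\|\hat\varepsilon\|$, whose mean is at most $\sqrt\nu$.

On $\mathcal{E}$ we have $P_j<\tau$, and (\ref{eq:size}) gives
\[
|U_j|-|U_j'|\le\hat\sigma\Bigl(|T_j|-\sqrt{T_j^2-\Delta}\Bigr).
\]
Both $x-\sqrt{x^2-\Delta}$ and $x(x-\sqrt{x^2-\Delta})=\Delta/(1+\sqrt{1-\Delta/x^2})$ decrease on $[\sqrt\Delta,\infty)$. Put $r=t-\sqrt{t^2-\Delta}$. Since $U_j$ and $U_j'$ have the same sign, on $\mathcal{E}$ we obtain
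\[
\mu_j(U_j-U_j')\le(|U_j|+c)(|U_j|-|U_j'|)\le\hat\sigma^2tr+c\hat\sigma r\le\log\Gamma(t).
\]

Let $f$ be the conditional density of $P_j$ given $C_j$. By Lemma~\ref{lem:jac}, $f(p)\le\Gamma(t)f(p/\tau)$ whenever $(p,C_j)\in\mathcal{E}$. Therefore
\[
\Pr(\mathcal{E},\,\Psi_jY\in B\mid C_j)\le\Gamma(t)\int_0^\tau\I\{(p/\tau,C_j)\in B\}f(p/\tau)\,dp=\tau\,\Gamma(t)\Pr(Y\in B\mid C_j).
\]
Taking expectations completes the proof.
\end{proof}

The lower bounds use the Neyman--Pearson lemma in the following form. If $\theta$ and $\theta'$ share the same $\sigma$, and a possibly randomized event $\mathcal{E}$ has $\Pr_{\theta'}(\mathcal{E})\le q<1$, then
\begin{equation}\label{eq:NP}
\Pr\nolimits_\theta(\mathcal{E})\le\Phi\bigl(\|X(\beta-\beta')\|/\sigma-z_q\bigr).
\end{equation}

\begin{lemma}\label{lem:nec}
Let $\cR$ be valid at level $\alpha$, and let $\theta$ have $k\ge1$ signals, with $2k\alpha<1$. Then:
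\begin{itemize}
\item[(a)] $\Pr_\theta(|\cR|>2k)\le2\alpha$.
\item[(b)] $\sum_{j:\beta_j'=0}\Pr_{\theta'}(j\in\cR,\ |\cR|\le2k)\le2k\alpha$ for every $\theta'$.
\item[(c)] $\Pr_\theta(j\in\cR)\le2\alpha+\Phi(|\mu_j|/\sigma-z_{2k\alpha})$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Under $\theta$, $|\cR|>2k$ forces $\FDP(\cR)>1/2$, which gives (a). On $\{|\cR|\le2k\}$, the number of false discoveries is at most $2k\,\FDP(\cR)$, which gives (b). For (c), choose $\beta'$ with $X\beta'=X\beta-\mu_jx_j$, so that $\beta_j'=0$. Then combine (a), (b) and (\ref{eq:NP}).
\end{proof}

We now prove the results of the main text.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
By (\ref{eq:jac}),
\[
\sum_{j\in\cN}E_\theta S_j=E_\theta\sum_{j\in\cN}W_j(Y)\le m.
\]
So Algorithm~1 is valid by (\ref{eq:ebh}).

For Algorithm~2, condition on the random seed and run Algorithm~1 with $g_\tau$ and the weights (\ref{eq:weights}). On $\{P_j<\tau\}$ we have $h_j(\Psi_jY)=\I\{j\in\cA(Y)\}/(|\cA(Y)|\vee1)$. Hence $S_j=0$ outside $\cG$, while for $j\in\cG$,
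\[
S_j=\frac{m}{\tau K|\cA(Y)|}=\frac{m}{\alpha\delta|\cA(Y)|}.
\]
Thus $e$-BH returns $\cG$ if $|\cG|\ge\delta|\cA(Y)|$ and returns nothing otherwise. This is Algorithm~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The bound can be averaged over the random seed, so we may assume that $\cA$ is deterministic. Let $h_{\cN}(y)=\sum_{i\in\cN}h_i(y)$. Applying (\ref{eq:jac}) to each null $i$ with $\phi=h_i$ gives
\[
E_\theta\,h_{\cN}(Y)=\frac1\tau\sum_{i\in\cN}E_\theta\frac{\I(P_i<\tau,\ i\in\cA)}{|\cA|\vee1}\le\frac{\FDR_\theta(\cA)}{\tau}.
\]
By Markov's inequality and Lemma~\ref{lem:change} with $B=\{h_{\cN}>1\}$,
\begin{equation}\label{eq:crowd}
\Pr\nolimits_\theta\{|T_j|\ge t,\ h_{\cN}(\Psi_jY)>1\}\le2\delta+\Gamma(t)\,\FDR_\theta(\cA).
\end{equation}

Let $\mathcal{D}=\{j\in\cA\setminus\cN:|T_j|\ge t\}$. We claim that
\begin{equation}\label{eq:path}
\frac{|\mathcal{D}\setminus\cR|}{k}\le\delta+\FDP(\cA)+\frac1k\sum_{j\notin\cN}\I\{|T_j|\ge t,\ h_{\cN}(\Psi_jY)>1\}.
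\end{equation}
This is immediate if $|\cA|<\delta k$, so suppose $|\cA|\ge\delta k$.

For $j\in\mathcal{D}$, Lemma~\ref{lem:size} gives $P_j<\tau$, and so $h_j(\Psi_jY)=1/|\cA|$. In the sum in (\ref{eq:weights}) at $y=\Psi_jY$, each term is then at most $1/|\cA|$. The non-null terms total at most $k/|\cA|\le1/\delta=K-1$, and the null terms total at most $h_{\cN}(\Psi_jY)$. Hence $j\in\cG$ unless $h_{\cN}(\Psi_jY)>1$. So the last term of (\ref{eq:path}) bounds $|\mathcal{D}\setminus\cG|/k$.

If $\cR=\cG$, this proves the claim. Otherwise $|\cG|<\delta|\cA|$, and the further loss $\ell=|\mathcal{D}\cap\cG|/k$ is at most $\min\{1,\delta|\cA|/k\}$. Since $|\cA|\{1-\FDP(\cA)\}\le k$, we get $\ell\{1-\FDP(\cA)\}\le\delta$. Therefore $\ell\le\delta+\FDP(\cA)$, and (\ref{eq:path}) holds.

Taking expectations in (\ref{eq:path}) and using (\ref{eq:crowd}) gives (\ref{eq:main}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
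Write $L=\log(1/\alpha)$.

\emph{The limit zero.} With $\delta=1/L$ we have $\log(1/\tau)\sim L$ and $c=o(\sqrt L)$. Since $\nu/L\to\infty$, also $\Delta\sim2L$ and $c/\sqrt\nu\to0$. Put $t=z_{\alpha^a/2}$. Then $t^2\sim2aL$, so $t\ge\sqrt\Delta$ eventually when $a>1$. By (\ref{eq:tail}), $P_j\le\alpha^a$ implies $|T_j|\ge t$. Moreover,
\[
\log\Gamma(t)\sim2L\sqrt a\,(\sqrt a-\sqrt{a-1})=b^*(a)L.
\]
Theorem~\ref{thm:power} now gives
\begin{equation}\label{eq:upper}
\Pow_\theta(\cA^{[\alpha^a]})-\Pow_\theta(\cR)\le3/L+\alpha^{-b^*(a)-o(1)}\,\FDR_\theta(\cA),
\end{equation}
where the $o(1)$ term does not depend on $m$, $X$, $\cA$ or $\theta$. The right side tends to zero if $\FDR_\theta(\cA)\le\alpha^b$ with $b>b^*(a)$.

\emph{A family of examples.} Take $N$ groups of $k$ variables each, so that $m=Nk$. Choose $X$ with $n=m+\nu$ rows so that $\Sigma^{-1}$ is block diagonal, with each $k\times k$ block equal to
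\[
\mathbf{1}\mathbf{1}^\top+\alpha\,(I_k-\mathbf{1}\mathbf{1}^\top/k).
\]
This matrix is positive definite, and $1\le v_j\le1+\alpha$. For a constant $a'>a$, put $\mu=\sqrt{2a'L}$. Let $\theta_i$ have $\sigma=1$, coefficients $\mu$ in group $i$, and zeros elsewhere. Its mean vector has norm $\mu$.

Let $Z_l$ be the average of the least squares estimates in group $l$. Under $\theta_i$, the $Z_l$ are independent with $Z_l\sim N(\mu\,\I(l=i),1)$. For $j$ in group $i$ we have $T_j^2=(2a'+o_P(1))L$. So (\ref{eq:tail}) and $\nu/L\to\infty$ give
\begin{equation}\label{eq:sig}
\Pr\nolimits_{\theta_i}(P_j\le\alpha^a)\to1,\qquad\text{uniformly over $i$ and $j$ in group $i$.}
\end{equation}

Let $\cR$ be valid, and let $\mathcal{E}_i$ be the event that more than half of $\cR$ lies in group $i$. These events are disjoint and imply $\cR\ne\emptyset$. Under $\beta=0$ and $\sigma=1$, their probabilities therefore sum to at most $\alpha$. All but a fraction $1/L$ of them then have probability at most $\alpha L/N$. Under $\theta_i$, outside $\mathcal{E}_i$, either $\cR$ is empty or $\FDP(\cR)\ge1/2$. By (\ref{eq:NP}),
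\begin{equation}\label{eq:lower}
\frac1N\sum_{i=1}^N\Pow_{\theta_i}(\cR)\le\frac1L+2\alpha+\Phi(\mu-z_{\alpha L/N}).
\end{equation}

\emph{The case $a<1$.} Take $N=1$ and $a<a'<1$, and let $\cA$ select every variable. At $\theta_1$ its FDR is zero, and $\Pow_{\theta_1}(\cA^{[\alpha^a]})\to1$ by (\ref{eq:sig}). The right side of (\ref{eq:lower}) tends to zero because $z_{\alpha L}^2\sim2L$.

\emph{The case $a\ge1$ and $b<b^*(a)$.} By continuity, choose $a'>a$ and $\kappa\in(0,1)$ with
\[
b<b':=2a'-2\sqrt{a'(a'-\kappa)}.
\]
Put $N=\lceil e^{(a'-\kappa)L}\rceil$, $z=\sqrt{2\log N}$ and $d=L^{1/4}$. Let $\cA$ select all of group $i$ if
\[
Z_i\ge\mu-d\qquad\text{and}\qquad\max_{l\ne i}Z_l\le z,
\]
and select nothing if no group qualifies. Eventually $\mu-d>z$, so at most one group qualifies.

Under $\theta_i$, group $i$ is selected with probability at least $1-\bar\Phi(d)-N\bar\Phi(z)$. This tends to one because $N\bar\Phi(z)\le1/z$. With (\ref{eq:sig}), it follows that $\Pow_{\theta_i}(\cA^{[\alpha^a]})\to1$.

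A false selection requires $Z_i\le z$ and $Z_l\ge\mu-d$ for some $l\ne i$. By independence,
\[
\FDR_{\theta_i}(\cA)\le\bar\Phi(\mu-z)\,N\,\bar\Phi(\mu-d)\le\exp\{-\mu(\mu-z)+\mu d\}=\alpha^{b'+o(1)},
\]
which is eventually at most $\alpha^b$. So every $\theta_i$ is allowed in (\ref{eq:Lambda}). Finally, $z_{\alpha L/N}^2\sim2(a'+1-\kappa)L$ and $\kappa<1$, so the right side of (\ref{eq:lower}) tends to zero. Hence $\Lambda_{\alpha,k,\nu}(a,b)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
For (i), take $a=b=4/3+\eta$, so that $b>b^*(a)$, and integrate (\ref{eq:upper}) against $\Pi$. If instead $a=b<4/3$, then either $a<1$ or $b<b^*(a)$. The examples above, with $\Pi$ uniform on $\theta_1,\dots,\theta_N$, then have $B_\Pi(\alpha^a)\to1$ and $F_\Pi(\alpha)\to0$.

For (ii), any valid $\cR$ satisfies the constraint in $B_\Pi(\alpha^{1-2\eta})$. It therefore suffices to show that $\Pr_\theta(j\in\cR,\ P_j>\alpha^{1-2\eta})\to0$ uniformly over $\cR$, $j$ and $\theta$ with $k\le\alpha^{-\eta}$.

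If $\mu_j^2/\sigma^2\le(2-3\eta)L$, this follows from Lemma~\ref{lem:nec}(c), because $z_{2k\alpha}^2\ge(2-2\eta-o(1))L$. Otherwise $T_j^2\ge(2-3\eta-o_P(1))L$ uniformly. Then (\ref{eq:tail}) gives $P_j\le\alpha^{1-2\eta}$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Take $\sigma=1$. The power is $k^{-1}\sum_l\Pr(J_l\in\cR)$. Fix $l$ and write $j=J_l$, which is uniform on $\{1,\dots,m\}$. Let $\beta'$ be $\beta$ with its $j$-th entry set to zero. Given the other locations, $j$ is uniform on the $m-k+1$ zeros of $\beta'$. All estimates below are uniform in $l$.

\emph{Part (i).} Suppose $s<1+u$, and condition on the other locations. By Lemma~\ref{lem:nec}(b), all but at most $m/\log m$ of the zeros $i$ of $\beta'$ satisfy
\[
\Pr\nolimits_{\beta'}(i\in\cR,\ |\cR|\le2k)\le q:=\frac{2k\alpha\log m}{m}=m^{-1-u+o(1)}.
\]
By Lemma~\ref{lem:nec}(a) and (\ref{eq:NP}), the power is at most $o(1)+2\alpha+\Phi(\gamma-z_q)$, which tends to zero.

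Suppose instead that $s\ge1+u$. Then $s_j>s+\eta$ means $uv_j>s+\eta$, and so $\mu_j^2\le2(u-\eta/M)\log m$. Since $z_{2k\alpha}^2\sim2u\log m$, Lemma~\ref{lem:nec}(c) shows that such a $j$ is selected with vanishing probability. The remaining values of $j$ have total probability $\Xi_m(s+\eta)$.

\emph{Part (ii).} Write $Q_iy=(x_i^\top y,\,w_i^\top y)$. Since $x_i^\top X_i=v_i^{-1/2}$, we have $w_i\perp x_i$ and $\|w_i\|\le1$, and
\begin{equation}\label{eq:own}
\|Q_iX_i\|^2=\frac1{v_i}+\frac{(1-1/v_i)^2}{1-1/v_i+1/\log m}\ge1-\frac1{\log m}.
\end{equation}
By (C1), both $\sum_i(x_i^\top y)^2$ and $\sum_i(X_i^\top y)^2$ are at most $M\|y\|^2$. Hence, for $m\ge3$,
\begin{equation}\label{eq:bessel}
\sum_i\|Q_iy\|^2\le5M(\log m)\|y\|^2 .
\end{equation}

Put $\zeta=\eta/(2M)$, so that $\Delta=(2u+2\zeta+o(1))\log m$. We work on the event $s_j\le s-\eta$, which has probability $\Xi_m(s-\eta)$. On it, $s\ge1+u+2\zeta$ and $s/v_j\ge u+2\zeta$. Each of the following three statements fails on this event with probability $o(1)$.

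First, $P_j<\tau$. This follows from Lemma~\ref{lem:size}, because $T_j^2=(2s/v_j+o_P(1))\log m$.

Second, $j\in\cB(Y')$, where $Y'=\Psi_jY$. By (\ref{eq:bessel}) and $\|X\beta'\|^2\le Mk\gamma^2$,
\[
E\|Q_jX\beta'\|^2\le\frac{5M^2k\gamma^2\log m}{m-k+1}\to0.
\]
Also $\|Q_j\varepsilon\|=O_P(1)$, so (\ref{eq:own}) gives $\|Q_jY\|^2\ge(2s-o_P(1))\log m$. Dilution leaves $w_j^\top Y$ unchanged. By (\ref{eq:size}), $\hat\sigma'\to1$ in probability and
\[
\|Q_jY'\|^2\ge\|Q_jY\|^2-\hat\sigma^2\Delta\ge(2+2\zeta-o_P(1))\log m.
\]

Third, $|\cB(Y')|\le m^\zeta$. For every $i$ we have $Q_iY'=Q_i\varepsilon+Q_i(X\beta-rx_j)$, where $r=U_j-U_j'$ satisfies $r^2\le\hat\sigma^2\Delta$. Put $\xi=\zeta/5$. When $\hat\sigma'\ge1-\xi$, each $i\in\cB(Y')$ satisfies
\[
\|Q_i\varepsilon\|\ge(1-2\xi)\sqrt{2\log m}\qquad\text{or}\qquad\|Q_i(X\beta-rx_j)\|\ge\xi\sqrt{2\log m}.
\]
The variable $\|Q_i\varepsilon\|^2$ is stochastically smaller than $\chi^2_2$. So the expected number of indices of the first kind is at most $m^{1-(1-2\xi)^2}\le m^{4\xi}=o(m^\zeta)$. By (\ref{eq:bessel}), the number of the second kind is $O_P(k\log m)=o_P(m^\zeta)$.

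When all three statements hold, $S_j\ge m/(\tau m^\zeta)=m/\alpha$, and $e$-BH selects $j$.

\emph{Part (iii).} Let $Z_i^{(1)}$ and $Z_i^{(2)}$ be $\hat\beta_i^{(1)}$ and $\hat\beta_i^{(2)}$ divided by their true standard deviations. Put
\[
\chi_i=(Z_i^{(1)})^2+(Z_i^{(2)})^2,\qquad \bar p_i=e^{-\chi_i/2}.
\]
For null $i$, $\bar p_i$ is uniform. The two estimators of $\beta_j$ are independent, linear and unbiased. By the Gauss--Markov theorem, their precisions sum to at most $1/v_j$. Hence
\begin{equation}\label{eq:GM}
\chi_j\le(2s/v_j+o_P(1))\log m.
\end{equation}

We next check that $\hat\pi\ge1/\log m$ with probability tending to one. This is trivial for BR-1. The null $Z_i^{(2)}$ are independent and the estimate of $\sigma$ is consistent. So the fraction of $i$ with $P_i^{(2)}>\lambda$ exceeds a positive constant with probability tending to one, which settles BR-2. The recommended calibrator satisfies $g(p)\ge1-p$ for $\alpha\le1/2$. Each null $Z_i^{(1)}$ is standard normal, so Markov's inequality shows that the fraction of $i$ with $1-P_i^{(1)}\le(\log m)^{-1/2}$ is $o_P(1)$. This settles BR-3.

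Choose $\xi>0$ so that $\xi':=3\xi(1+u)<\min\{u,\eta/M\}$. There is $c_\xi>0$ with $2\bar\Phi(|x|)\ge c_\xi e^{-(1+\xi)x^2/2}$ for all $x$. Combine this with $g(p)\le1/p$, the lower bound in (\ref{eq:tail}) and consistency. With probability tending to one, simultaneously for all $i$,
\[
P_i^{(2)}/g(P_i^{(1)})\ge P_i^{(1)}P_i^{(2)}\ge c_\xi^2\,\bar p_i^{\,1+2\xi}.
\]
Put $\alpha'=\alpha m^{\xi'}$. If $\bar p_i\ge\alpha/m$, then $\bar p_i^{\,2\xi}\ge m^{-2\xi(1+u)}$. So (\ref{eq:BR}) shows that, with probability tending to one,
\begin{equation}\label{eq:self}
\bar p_i\le\alpha'|\cR|/m\qquad\text{for all }i\in\cR;
\end{equation}
for $\bar p_i<\alpha/m$ the inequality is automatic.

We finish with the harmonic-sum bound of \cite{BY}. On the event (\ref{eq:self}),
\[
\FDP(\cR)\le\sum_{i\in\cN}\frac{\I(\bar p_i\le\alpha')}{\lceil m\bar p_i/\alpha'\rceil}.
\]
The right side has expectation at most $\alpha'(1+\log m)$, which tends to zero. Hence $|\cR|\le2k$ with probability tending to one. Then (\ref{eq:self}) shows that selecting $j$ requires
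\[
\chi_j\ge2(1+u-\xi'-o(1))\log m.
\]
If $(1+u)v_j>s+\eta$, then $s/v_j<1+u-\eta/M$. Since $\xi'<\eta/M$, (\ref{eq:GM}) shows that such a $j$ is selected with vanishing probability.
\end{proof}

\end{document}
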